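# An Algorithm That Confines Test Errors to Logarithmically Many Vertices in Causal Graphs of Bounded In-Degree

Claude

*Autonomous unpublished manuscript*

The PC algorithm recovers a sparse causal graph in polynomial time if every independence test it consults is right. We let an adversary fix wrong answers to as many as $t$ tests *for every pair* of variables. The graph is acyclic, has no hidden variables, and has $n$ vertices with at most $d$ parents each; $d$ and $t$ are given. We describe a randomized algorithm whose running time, $2^{O(d)}n^{O(1)}$, does not depend on $t$. With high probability it omits no true adjacency, and all its false adjacencies lie among $2\log_2(t+1)+2d+7$ vertices. At an added cost polynomial in $t$ this becomes $\log_2(t+1)+d+4$. For $d\ge3$ and $1\le t\le2^{n-3}$, no method that keeps every true adjacency can guarantee fewer than $\log_2t$. If there are at most $t\le2^{n/2-5}$ wrong answers in total, a second algorithm returns the same equivalence classes as an exhaustive search for the best-fitting graphs of in-degree at most $d$. For fixed $d$ its time is polynomial in $n$ and $t$. *Keywords*: causal discovery, unreliable oracles, error correction.

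A procedure for causal discovery should be fast, and a few bad inputs should not ruin it. Spirtes and Glymour (1991) met the first requirement. They proved that their PC algorithm has the same output as the exhaustive SGS algorithm, at polynomial cost when the degree of the graph is bounded. Their proof assumes that the reported independence relations are exactly those of the graph. Tests make mistakes, however, and distributions can have independences that the graph does not explain. We show how much of their theorem can be kept when the reports are wrong, even exponentially often.

## The Difficulty Created by Wrong Answers

Let $V$ be a set of $n\ge2$ variables. An *entry* $(a,b\mid S)$ consists of an unordered pair of variables and a set $S$ of other variables. A *table* $T$ answers "independent" or "dependent" for each of the $\binom n2 2^{n-2}$ entries. An algorithm may look up any entry, and asking again gives the same answer.

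A directed acyclic graph (DAG) $H$ answers each entry by d-separation. Write $\operatorname{err}(H)$ for the number of entries on which $H$ and $T$ disagree. Call $H$ *$t$-close* if they disagree on at most $t$ entries for each pair $a,b$. Thus $\operatorname{err}(H)\le t$ implies that $H$ is $t$-close. Fix $d\ge1$, and call $H$ *sparse* if no vertex has more than $d$ parents. The number of children is unrestricted.

Exact recovery can be impossible after one error. Take $a\to x\leftarrow b$, with a directed path leading from $x$ through all the other vertices. Adding $a\to b$ changes a single entry (Harviainen, Parviainen, & Sharma, 2026). So the questions are how far the damage must spread, and whether the graphs that fit best can be found quickly.

## Causal Inference from Imperfect Tests

For correct tables the cost of PC has been much reduced. Mokhtarian, Akbari, Ghassami, and Kiyavash (2021) use $O(n^2+nd^22^d)$ tests. Franquesa Monés, Zhang, and Uhler (2026) use $n^{O(s)}$, where $s$ is the size of the largest undirected clique of the essential graph. Neither guarantee covers adversarial errors.

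Hyttinen, Eberhardt, and Järvisalo (2014) resolve conflicting answers by minimizing weighted disagreement with a general constraint solver. Faller and Janzing (2025) treat the table as an error-correcting code and study which tests supply useful redundancy.

The closest work is that of Harviainen et al. (2026). With $t$ errors in total and no sparsity assumption, they recover an identifiable DAG in time $n^{2t+O(1)}2^{n(t+O(1))}$. They also show that deciding whether *only one* equivalence class has $\operatorname{err}\le1$ can require reading the whole table, even for the example above. We take the error bound as a promise and do not attempt that decision.

For undirected graphs, Harviainen et al. obtain redundancy from the fact that every superset of a separator is a separator. We use the same idea of padding a conditioning set. In a DAG, however, padding can open a path. The safe padding for a vertex consists of its nondescendants, which are unknown and may be very few. Most of our work goes into finding them. For this we adapt the successive removal of sinks used by Dor and Tarsi (1992) and by Mokhtarian et al. (2021).

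### Recovering Independence Claims by Vote

Write $A\perp B\mid S$ for d-separation, and $X+v$, $X-v$ for adding and deleting a vertex. Let $\operatorname{Pa}(v)$ be the parents of $v$, and $\operatorname{Nd}(v)$ the vertices other than $v$ and its descendants. A set is *ancestral* if it contains the parents of its members. A path $a-x-b$ is *unshielded* if $a$ and $b$ are nonadjacent. We use these standard facts (Pearl, 1988; Verma & Pearl, 1990; Lauritzen, 1996; Shachter, 1998).

- **F1.** D-separation satisfies symmetry, decomposition, weak union, contraction and composition. It is weakly transitive: $a\perp b\mid S$ and $a\perp b\mid S+z$ imply $a\perp z\mid S$ or $b\perp z\mid S$.
- **F2.** $v\perp\operatorname{Nd}(v)-\operatorname{Pa}(v)\mid\operatorname{Pa}(v)$.
- **F3.** $A\perp B\mid S$ fails exactly when some walk from $A$ to $B$ is *open*: each occurrence of a collider is in $S$, and each occurrence of a noncollider is outside $S$.
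- **F4.** If $X$ is ancestral and contains $A$ and $B$, then $A\perp B\mid S$ implies $A\perp B\mid S\cap X$.
- **F5.** For $X$ ancestral and $v\in X$, let the *blanket* $M_X(v)$ consist of the parents of $v$, its children in $X$, and their other parents. For $B\subseteq X-v$, we have $v\perp B\mid X-B-v$ exactly when $B$ misses $M_X(v)$.
- **F6.** Two DAGs are *equivalent*, meaning that they have the same d-separations, exactly when they have the same adjacencies and unshielded colliders.

Put
$$\ell=\lceil\log_2(4t+1)\rceil\le\log_2(t+1)+3,\qquad m=2(\ell+d)+2 .$$
A claim $v\perp B\mid P$ is *wide* if $|B|>\ell$. To *test* it, hold one vote for each $u\in B$. The voters are the $2^\ell$ entries $(v,u\mid P\cup R)$, where $R$ ranges over the subsets of the first $\ell$ members of $B-u$ in a fixed order of $V$. The claim is *confirmed* if every vote has a majority for independence.

**Lemma 1.** *If a DAG $H$ is $t$-close, a wide claim is confirmed exactly when it holds in $H$.*

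*Proof.* Fewer than a quarter of the entries in any vote disagree with $H$. If the claim holds, all the voters are independences of $H$, by weak union and decomposition. If it fails, take an open walk from $v$ to $B$ and stop at its first vertex $u$ in $B$. This walk stays open given $P\cup R$ for every $R\subseteq B-u$. So all the voters for $u$ are dependences of $H$. ∎

### WT Algorithm

Like PC, the wide thinning (WT) algorithm deletes edges from a complete undirected graph $C$. It also *marks* triples $(a,x,b)$, which we identify with $(b,x,a)$. The graph and the marks form the *record*. To *enter* a confirmed claim $v\perp B\mid P$, delete $v-u$ for every $u\in B$, and mark $(v,x,u)$ for every $x\in P$ and $u\in B$.

Let $v\in W\subseteq V$, and let $N$ be the set of $C$-neighbors of $v$ in $W$. Call $v$ *removable from $W$* if:

- **R1.** $|N|\le d$.
- **R2.** No triple $(x,v,y)$ with $x,y\in N$ is marked.
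- **R3.** Every triple $(v,x,u)$ with $x\in N$ and $u\in W-N-v$ is marked.
- **R4.** The claim $v\perp W-N-v\mid N$, if it is wide, is confirmed.

The procedure $\operatorname{Run}(Z)$ starts from $W=V$. It repeatedly removes from $W$ the first removable vertex outside $Z$, until there is none. The successive sets $W$ are its *stages*. For a removed vertex $y$, let $N(y)$ be the set $N$ at the time of its removal. A run does not change the record.

We need two further sets, both computable in polynomial time.

- For a stage $W$ and $R\subseteq W$, the *restored set* $Y(W,R)$ is built by examining the vertices removed before that stage, latest first. Admit $y$ if each member of $N(y)$ is in $W-R$ or has already been admitted.
- $\operatorname{Reach}(W,v,J)$ is the set of last vertices of walks $v=x_0,x_1,\dots,x_k$ in $C[W]$, with $k\ge1$, such that $x_1\in J$ and every $(x_{i-1},x_i,x_{i+1})$ is marked.

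The algorithm is as follows.

**A.** Start with $C$ complete and nothing marked.

**B.** Repeat the following round until it leaves the record unchanged.

For each vertex $c$, carry out $\operatorname{Run}(\{c\})$. Also carry out $\operatorname{Run}(Z)$ whenever $c\in Z\subseteq N(y)+y$ for some $y$ removed in that first run. Apply steps 1 and 2 to each of these runs.

1. Let $W$ be the final stage and $X=W\cup Y(W,\{c\})$. If $|X|<m$, *keep* $X$. Otherwise choose $2d$ disjoint blocks of size $\lceil(\ell+1)/d\rceil$ in $X-c$. For each union $B$ of $d$ blocks, test $c\perp B\mid X-B-c$. If this is confirmed, try adding each remaining vertex of $X-c$ to $B$ in turn, retaining it when the claim for the enlarged $B$ is confirmed.

2. Consider each removal of a vertex $v$ from a stage $W$ with $c\in N(v)$, and each $J\subseteq N(v)-c$. Let $R=\operatorname{Reach}(W,v,J)$, and skip this choice if $R$ contains $v$ or $c$. Put
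$$A=W-R,\qquad N'=(N(v)\cap A)-c,\qquad Y=Y(W,R+c).$$
   - If $|A|\ge\ell+d+2$, test $v\perp A-N'-v\mid N'$.
   - Otherwise, if $|Y|\ge\ell$, test $c\perp Y+v\mid A-c-v$.
   - Otherwise, *keep* $A\cup Y$.

At the end of the round, enter all confirmed claims.

**C.** Output $C$ and the sets kept in the last round. Report an unshielded triple of $C$ as a collider exactly when it is unmarked.

The blocks in step 1 exist because $2d\lceil(\ell+1)/d\rceil\le2(\ell+d)$. Every claim tested is wide, and every kept set has fewer than $m$ vertices. The *refined* algorithm also tests, in each round, every wide claim whose vertices all lie in one kept set.

Whatever the table, there are at most $n^3$ rounds, since each round but the last deletes an edge or adds a mark. A round has $O(2^dn^2)$ runs, and each run needs $O(4^dn^2)$ tests. So WT holds at most $Q=O(8^dn^8)$ votes. Reading every voter takes time $2^{O(d)}n^{O(1)}(t+1)$. The refinement adds at most $m3^m$ tests per kept set, for a total time of $2^{O(d)}(n(t+1))^{O(1)}$.

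The votes can instead be sampled. In the votes on which Lemma 1 relies, more than three quarters of the entries are on the right side. By Hoeffding's inequality, $O(\log(Q/\delta))$ random entries per vote make every test correct with probability at least $1-\delta$. The unrefined algorithm then takes time $2^{O(d)}n^{O(1)}\log(2/\delta)$, **however large $t$ is**.[1]

***Proposition 1.** Let $H$ be any sparse $t$-close DAG. There is an ancestral set $U$ of $H$, empty or contained in a kept set, with*
$$|U|\le2(\ell+d)+1,$$
*for which the output of WT has the following properties.*

1. *$C$ contains every adjacency of $H$.*
2. *Every other edge of $C$ has both ends in $U$.*
3. *Every unshielded triple of $H$ whose ends are not both in $U$ is unshielded in $C$ and is classified correctly.*

*For the refined algorithm, $|U|\le\ell+d+1$. If every vertex of $H$ has at least $m-1$ nondescendants, then $U$ is empty and the equivalence class of $H$ is recovered exactly. With sampled votes, these conclusions hold with probability at least $1-\delta$.*

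*Proof.* Consider the final record. By Lemma 1, every entered claim holds in $H$. With F3 this gives three facts:

- $C$ contains every adjacency of $H$.
- No collider $a\to x\leftarrow b$ of $H$, shielded or not, is marked.
- An unshielded noncollider of $H$ is marked if its ends are nonadjacent in $C$.

Call $g$ *settled* if, for every $u\in\operatorname{Nd}(g)-\operatorname{Pa}(g)$, the edge $g-u$ has been deleted and $(g,x,u)$ is marked for all $x\in\operatorname{Pa}(g)$.

Suppose $U$ is ancestral and every vertex of $D=V-U$ is settled. Then each $g\in D$ has the same neighbors in $C$ as in $H$. Indeed, let $u$ be nonadjacent to $g$ in $H$. Either $u\in\operatorname{Nd}(g)$, or $u\in D$ and $g\in\operatorname{Nd}(u)$, and in both cases the edge has been deleted. Properties 1–3 follow. It remains to find a small set $U$ of this kind, for which we need a lemma about runs. Graphical terms refer to $H$ unless another graph is named.

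**Lemma 2.** *Let $U$ be ancestral, with every vertex of $D=V-U$ settled. Let $W$ be a stage of a run such that each $y\in U$ removed so far had $N(y)\subseteq U$.*

*(a) If $v\in W\cap D$ is removable, each child of $v$ in $W$ is adjacent to every other neighbor of $v$ in $W$.*

*(b) There is a DAG $H_W$ equivalent to $H$ in which $U\cup W$ is ancestral and induces the same graph as in $H$, and each removed $y\in D$ has parent set $N(y)$. The parents in $H_W$ of any $g\in W\cap D$ are $\operatorname{Pa}(g)\cap W$.*

*(c) If $W\cap D$ is nonempty, it contains a removable vertex.*

*Proof of the lemma.* (a) A child $g$ of $v$ lies in $D$. If it were nonadjacent to another neighbor $y$ of $v$ in $W$, then $(y,v,g)$ would be an unshielded noncollider with ends nonadjacent in $C$. It would be marked, contrary to R2.

(b) A vertex $g\in W\cap D$ has no neighbor $y$ in $U-W$, since $g$ would then belong to $N(y)$. So the last sentence of (b) follows from the first. We prove the first by induction, starting from $H_V=H$. Removing a vertex of $U$ requires no change.

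When $v\in D$ is removed from $W$, reverse the edges from $v$ to its children in $W$. Now $v$ has parent set $N(v)$. The graph is acyclic, since we can list $(U\cup W)-v$ first, then $v$, and then the vertices of $D$ removed earlier. By (a), no unshielded collider is created. One that is destroyed would have the form $v\to g\leftarrow u$, with $g\in N(v)$ and $u\in W-N(v)-v$. By R3 that collider of $H$ would be marked, which is impossible. Equivalence follows from F6.

(c) Take the last vertex $v$ of $W\cap D$ in a topological order. Then $W-v\subseteq\operatorname{Nd}(v)$ and $N=\operatorname{Pa}(v)\cap W$. R1 holds by sparsity, R2 because colliders are unmarked, and R3 because $v$ is settled. R4 follows from F2 in $H_W$ and Lemma 1. ∎

If every vertex is settled, take $U=\varnothing$. Otherwise choose an unsettled vertex $c$ all of whose proper descendants are settled. Let $D$ be the set of those descendants, and put $U'=\operatorname{Nd}(c)$ and $U=U'+c$. Both $U'$ and $U$ are ancestral. We show that $U$ lies in a set kept in the last round.

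*Choosing a run.* One of the runs for $c$ removes no member of $\operatorname{Pa}(c)+c$ and has $Z\subseteq\operatorname{Pa}(c)+c$. If $\operatorname{Run}(\{c\})$ removes no parent of $c$, it is such a run. Otherwise let $y$ be the first parent it removes. Then $c\in N(y)$. Every other parent $p$ is also in $N(y)$, by R3, because the collider $(y,c,p)$ is unmarked. Hence $\operatorname{Run}(\operatorname{Pa}(c)+c)$ is carried out, and we use it.

In this run, call the removal of $v\in U'$ *premature* if $N(v)\not\subseteq U'$. Lemma 2 applies at every stage $W$ reached without a premature removal. At these stages we also have:

- **(i)** Every $g\in W\cap D$ has a parent in $W\cap(D+c)$.
- **(ii)** If $R\subseteq W\cap(D+c)$, then $Y(W,R)\supseteq U'-W$.

Statement (i) holds initially. When $v\in D$ is removed, its own parent in $W\cap(D+c)$ is adjacent to each child of $v$ in $W$, by Lemma 2(a). By acyclicity it is a parent of that child, so (i) persists. Statement (ii) follows by induction along the construction of $Y(W,R)$, since $N(y)\subseteq U'$ for each removed $y\in U'$.

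*Case 1: no removal is premature.* By Lemma 2(c), the final stage $W$ misses $D$. By (i), $N(y)$ meets $D+c$ for every $y\in D$. So, by induction, no vertex of $D$ is admitted to $Y(W,\{c\})$. Together with (ii), this shows that step 1 forms $X=U$.

Suppose $|U|\ge m$. The blanket $M_U(c)=\operatorname{Pa}(c)$ meets at most $d$ blocks, so some union of $d$ blocks misses it. By F5, step 1 enlarges that union to $U'-\operatorname{Pa}(c)$. Entering this claim would settle $c$, but the last round changes nothing. Hence $|U|<m$, and $U$ is kept.

*Case 2: the first premature removal is that of $v$ from $W$.* Let $J=N(v)\cap D$. This is the set of children of $v$ in $W\cap D$.

We first show that $c\in N(v)$. If $J$ is empty, this follows from prematurity. Otherwise take the first $g\in J$ in a topological order. By (i) it has a parent $p\in W\cap(D+c)$. The collider $(v,g,p)$ is unmarked, so R3 gives $p\in N(v)$. By the choice of $g$ we have $p\notin J$, and therefore $p=c$.

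Next, $R=\operatorname{Reach}(W,v,J)$ consists of $J$ and its descendants in $H[W]$. For one inclusion, a walk counted by Reach begins $v\to x_1\in D$. If $x_{i-1}\to x_i\in D$, the next edge is an edge of $H$, and the mark forces $x_i\to x_{i+1}$. For the other, take a shortest directed path in $H[W]$ from $J$ to a given descendant, and put $v$ in front. Its consecutive triples are unshielded noncolliders with an end in $D$, so they are marked.

In particular $R\subseteq D$, so step 2 examines this choice. Let $A$, $N'$ and $Y$ be as in that step, and put $X=A\cup Y$. By (ii), $U\subseteq X$. Put $E=(A\cap D)+c$. We have:

- **(iii)** In $H_W$, every vertex of $E$ has all its parents in $A-v$.

For $c$ this holds because the run removes none of its parents. For the other vertices it follows from Lemma 2(b) and the description of $R$.

We now show that either claim in step 2, if tested, is true. Entering either one would delete the edge $v-c$, which is still in $C$. It will follow that neither is tested in the last round, so that $X$ is kept.

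Suppose $|A|\ge\ell+d+2$. Then the claim in R4 was wide, so $v\perp W-N(v)-v\mid N(v)$. Put $W'=W\cap U'$, and note that $N'=N(v)\cap U'$. Decomposition and F4 give
$$v\perp W'-N'-v\mid N'.$$
List $E$ in topological order as $g_1,g_2,\dots$. By (iii) and F2 in $H_W$,
$$v\perp g_i\mid (W'-v)\cup\{g_1,\dots,g_{i-1}\}.$$
Since $A=W'\cup E$, repeated contraction gives $v\perp A-N'-v\mid N'$. This is the first claim.

For the second, $X$ is ancestral in $H_W$. Vertices of $U'$ have their parents in $U'$, vertices of $E$ are covered by (iii), and each $y\in Y\cap D$ has parent set $N(y)\subseteq X-c$. The children of $c$ in $H_W[X]$ therefore lie in $A\cap D$. By (iii), the blanket of $c$ in $H_W[X]$ lies in $A-v$. Now F5 gives $c\perp Y+v\mid A-c-v$.

In both cases $U$ lies in a kept set, so $|U|\le m-1$. This also shows that an unsettled vertex exists only if some vertex has at most $m-2$ nondescendants. Finally, if $c\perp U'-\operatorname{Pa}(c)\mid\operatorname{Pa}(c)$ were wide, the refined algorithm would test it and settle $c$. So for that algorithm $|U|\le\ell+d+1$. ∎

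For example, a sparse graph with at least $m$ parentless vertices is recovered exactly, up to equivalence. If $d$ is fixed and a constant fraction of the vertices are parentless, polynomial time suffices against $2^{\Omega(n)}$ adversarial errors for every pair.

### Best-Fit Algorithm

When the table fits no graph exactly, the natural counterpart of SGS evaluates $\operatorname{err}(H)$ for every sparse DAG and returns the minimizers. We can obtain the same output by continuing from the final record of WT, reading every voter. Put $k=\min(n,m)$.

**D.** For $U=\varnothing$ and for each subset $U$ of a kept set, carry out $\operatorname{Run}(U)$. Discard $U$ unless the final stage is $U$. Let $K$ be the stage with $k$ vertices. For each $a\in U$, form $L(a)$ from $K-a$ by deleting every $B\subseteq K-a$ for which $a\perp B\mid K-B-a$ is wide and confirmed. Discard $U$ if $\sum_{a\in U}|L(a)|>2kd(d+1)$. Otherwise list every DAG in which each $a\in U$ has at most $d$ parents, all in $L(a)\cap U$, and each $y\notin U$ has parent set $N(y)$.

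**E.** For each two listed DAGs, find $2t+1$ entries on which they differ, or all such entries if there are fewer. One *beats* the other if $T$ agrees with it on a strict majority of these entries. Output the equivalence classes of the unbeaten DAGs.

For each $U$, step D chooses at most $kd$ edges from at most $2kd(d+1)$ possibilities. There are at most $(2e(d+1))^{kd}$ such choices. Since $k=O(d+\ell)$, the length of the list and the time to build it are at most
$$n^{O(1)}\bigl(2^d(t+1)\bigr)^{O(d\log(d+1))}.\tag{1}$$
The exponent of $n$ is an absolute constant.

***Proposition 2.** Suppose that $t\le2^{n/2-5}$ and that some sparse DAG $G$ has $\operatorname{err}(G)\le t$. Then steps A–E run deterministically within time (1), and output exactly the equivalence classes that minimize $\operatorname{err}$ among sparse DAGs. Each of these differs from $G$ in at most $6d\ell$ adjacencies.*

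*Proof.* We first show that the list contains an equivalent of every sparse $t$-close DAG $H$. Take the set $U$ constructed in the proof of Proposition 1. By Lemma 2, $\operatorname{Run}(U)$ ends at $U$. The DAG $H_U$ has the form listed in step D, provided that $U$ is not discarded and $\operatorname{Pa}(a)\subseteq L(a)$ for all $a\in U$.

The set $K$ is ancestral in $H_K$ and induces $H[K]$. Taking blankets in $H_K$, F5 gives $\operatorname{Pa}(a)\subseteq M_K(a)\subseteq L(a)$. If $|M_K(a)|\le k-\ell-2$, then $L(a)=M_K(a)$. Otherwise $|M_K(a)|\ge k-\ell-1\ge k/2$, because the bound on $t$ gives $k\ge2\ell+2$. In both cases $|L(a)|\le2|M_K(a)|$. Each vertex and its parents contribute at most $d(d+1)$ to $\sum_{a\in K}|M_K(a)|$. So $U$ is not discarded.

Every minimizer has $\operatorname{err}\le t$, and hence has an equivalent in the list. Compare a listed minimizer with another listed DAG. If $2t+1$ entries are used, the minimizer wins at least $t+1$ of them. If fewer are used, they are all the differences, so the comparison is exactly a comparison of $\operatorname{err}$. Thus a minimizer is never beaten, and it beats every nonminimizer.

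The time bound for step E rests on a lemma. It is a constructive form of the derivation of all d-separations from parent sets (Verma & Pearl, 1988).

**Lemma 3.** *Given DAGs $F$ and $F'$ on $V$ and an integer $j\ge1$, one can find $j$ entries on which they differ, or all such entries if there are fewer, in time $jn^{O(1)}$.*

*Proof of the lemma.* By symmetry it suffices to treat the set $\Delta$ of entries independent in $F$ and dependent in $F'$. Call two entries *neighbors* if their pairs share a vertex and their conditioning sets differ in at most one vertex. An entry has $O(n^2)$ neighbors. Call the $O(n^2)$ entries $(a,b\mid\operatorname{Pa}_F(a))$ *seeds*. We show that every member of $\Delta$ is joined to a seed by a chain of neighbors within $\Delta$. A breadth-first search then proves the lemma.

Fix a topological order of $F$, and let $z$ be the last vertex mentioned in $(a,b\mid S)$. Rank entries lexicographically by four numbers: the position of $z$, the indicator of $z\in S$, $|\operatorname{Pa}_F(z)-S|$, and $|S|$. For a nonseed $(a,b\mid S)\in\Delta$, we give two neighbors of lower rank that are independent in $F$ and together imply $a\perp b\mid S$ in any DAG. One of the two must belong to $\Delta$.

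- *Suppose $z\in S$.* By F4, $a\perp b\mid S-z$. By weak transitivity we may assume $a\perp z\mid S-z$. These imply the entry by composition and weak union.
- *Suppose $z=a$, and some parent $p$ of $a$ is outside $S$.* Then $p\ne b$. We have $p\perp b\mid S$, since an open walk from $b$ to $p$ would extend to $a$. Composition and weak union give $a\perp b\mid S+p$. These two imply the entry by contraction and decomposition.
- *Suppose $z=a$, and $S$ properly contains $\operatorname{Pa}_F(a)$.* Take $r\in S-\operatorname{Pa}_F(a)$. By F2, $a\perp b\mid S-r$ and $a\perp r\mid S-r$. These imply the entry by composition and weak union.

The case $z=b$ is symmetric. ∎

It remains to count adjacencies. Let $H$ be a minimizer. Suppose $a$ and $b$ are adjacent in $H$ but not in $G$, with $b$ later in a fixed topological order of $G$. The claim that $b$ is separated by its parents from its other predecessors holds in $G$ and fails in $H$. By Lemma 1 it is not wide. So $b$ has at most $\ell$ predecessors besides its parents, and it is among the first $\ell+d+1$ vertices. Since $H$ is sparse, there are at most $\min(\ell,d)(\ell+d+1)\le3d\ell$ such pairs. Exchanging $G$ and $H$ gives the bound $6d\ell$. ∎

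At $t=0$ the output is the class of $G$, which is the output of SGS and PC. Proposition 2 thus extends the guarantee of Spirtes and Glymour to tables with errors. The output is also exactly the class of $G$ whenever every inequivalent DAG differs from $G$ on more than $2t$ entries. This is the identifiability condition of Harviainen et al.

The competing graphs need not be sparse. Under the hypotheses of Proposition 2, let $H$ be any DAG with $\operatorname{err}(H)\le t$. Form $G^+$ by making the first $\ell+d+1$ vertices of $G$ (or all of them, if there are fewer) a complete DAG, in topological order. In $G^+$, the claim separating a vertex from its other predecessors by its parents is either empty, or wide and true in $G$. By Lemma 1 it holds in $H$. Hence every d-separation of $G^+$ holds in $H$ (Verma & Pearl, 1988). By Chickering (2002), $H$ can then be turned into $G^+$ by edge additions and covered edge reversals. Neither operation lowers the largest in-degree, so $H$ has in-degree at most $d+\ell$. Running steps A–E with $d+\ell$ in place of $d$ therefore finds the best fits among *all* DAGs, in time $n^{O(1)}(d+\ell+1)^{O((d+\ell)^2)}$.

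### Two Applications of the WT Algorithm

*An unknown number of errors.* Suppose a sparse $G$ is $t$-close, but only $d$ is given. We use the selection rule of Lepskii (1990). Run sampled WT with each width $j=0,\dots,n$ in place of $\ell$, allowing failure probability $\delta/(n+1)$ each time. Call the outputs $C_j$, and put $m_j=2(j+d)+2$. Return $C_i$ for the least $i$ such that, for every $j>i$, the pairs on which $C_i$ and $C_j$ differ touch at most $2m_j$ vertices.

With probability at least $1-\delta$, the conclusions of Proposition 1 hold at every width $j\ge\ell$. If $\ell\le n$, the index $\ell$ then satisfies the rule, so $i\le\ell$. Comparing $C_i$ with $C_\ell$ shows that its false and missing adjacencies touch at most $3m_\ell=6(\ell+d+1)$ vertices. For $\ell>n$ this bound is trivial. So errors in adjacency are confined to $O(d+\log(t+1))$ vertices, in time $2^{O(d)}n^{O(1)}\log(2/\delta)$, without knowledge of $t$.

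*A constant rate of random errors.* Suppose the entries of a sparse $G$ are flipped independently, each with probability at most a known constant $p<1/2$. Run WT with full votes and with the least $\ell$ satisfying
$$2^\ell\ge\frac{\ln(Q/\delta)}{2(1/2-p)^2}.$$
The execution in which all tests are right holds a fixed sequence of at most $Q$ votes. By Hoeffding's inequality and a union bound, the actual execution follows it with probability at least $1-\delta$. The proof of Proposition 1 uses the table only through the correctness of these tests. Its properties 1–3 therefore hold with $|U|=O(d+\log\log(4n/\delta))$, in time $2^{O(d)}n^{O(1)}\log(2/\delta)$.[2]

## Appendix

The following examples show which features of the two propositions are unavoidable.

***Proposition 3.***

*(a) Let $d\ge3$ and $1\le t\le2^{n-3}$. There is a sparse $G$ such that, for the table of $G$, any graph containing the adjacencies of every sparse $t$-close DAG has false edges touching more than $\log_2t$ vertices.*

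*(b) Let $d\ge3$ and $2^{9d^2}\le t\le2^n$. For some table there are $t^{\Omega(d\log d)}$ inequivalent sparse DAGs with $\operatorname{err}\le t$. Two of them differ in $\Omega(d\log t)$ adjacencies, touching $\Omega(\log t)$ vertices.*

*(c) Let $d\ge2$ and $2\le t\le2^{n/2-5}$. Under the promise of Proposition 2, any algorithm that finds a best fit with probability at least $2/3$ reads $\Omega(t)$ entries in the worst case.*

By (a), the refined bound of Proposition 1 is optimal up to an additive $d+O(1)$ among methods that omit no true adjacency. By (b), in the stated range, logarithmic damage is unavoidable even when omissions are allowed. Part (b) also shows that the bound $6d\ell$, and the exponent of $t$ in the length of the list, have the right order. By (c), the independence of $t$ achieved by sampled WT is impossible for exact best fit.

*Proof.* We use the fact that the answer to an entry depends only on the moral graph of the smallest ancestral set containing its vertices (Lauritzen, 1996).

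(a) Let $h$ be the largest even integer at most $\log_2t+2$. Arrange $h$ vertices in layers of two, with all edges from each layer to the next. Make the last layer the parents of the first vertex of a directed path through the remaining vertices. This is $G$. Form $G'$ by adding an edge inside each layer; its in-degree is at most 3.

The two vertices of a layer have a common child in $G$. So for any entry that mentions a vertex of the path, $G$ and $G'$ give the same moral graph. At most $2^{h-2}\le t$ entries per pair remain. Hence $G'$ is $t$-close to the table of $G$, and its added edges touch $h>\log_2t$ vertices.

(b) Put $q=\lfloor(d-1)/2\rfloor$ and $b=\lfloor(\log_2t)/(36q^2)\rfloor\ge1$. Take $b$ blocks, each made of $4q$ groups of $q$ vertices. For each two groups in a block, add a *witness* whose parents are their $2q$ members. Run one directed path through all the witnesses and then through all unused vertices. Finally, split each block into halves, and give each vertex of the second half any $q$ parents in the first half. All the resulting DAGs are sparse.

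The blocks and witnesses have $h\le12q^2b$ vertices. Any two vertices of a block have a witness as a common child. So an entry that mentions a vertex beyond these $h$ has the same answer in all our DAGs. At most $h^22^h\le8^h\le t$ entries remain. Take the table of any one of the DAGs. There are
$$\binom{2q^2}{q}^{2q^2b}\ge(2q)^{2q^3b}=t^{\Omega(d\log d)}$$
of them, with distinct adjacencies. Two that choose disjoint parent sets throughout differ in $4q^3b$ adjacencies, touching at least $2q^2b$ vertices.

(c) Choose $r$ with $t<2^r\le2t$. Take the two graphs of Harviainen et al. described earlier, on $n-r$ vertices, and add $r$ isolated vertices to each. They differ exactly on the $2^r$ entries $(a,b\mid R)$ in which $R$ is a set of isolated vertices. Let $T$ be arbitrary on these entries and agree with both graphs elsewhere. One of the two has $\operatorname{err}\le2^{r-1}\le t$.

By Lemma 1, a best fit satisfies the wide claim $z\perp V-z\mid\varnothing$ for each added vertex $z$. These vertices are therefore isolated in it, and it answers all $2^r$ entries alike. So it is equivalent to one of the two graphs, namely one that agrees with at least half of these entries. Finding it computes the majority of $2^r$ bits. Majority has sensitivity $\Omega(2^r)$, so this takes $\Omega(2^r)$ randomized queries (Nisan, 1991). ∎

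## Notes

1. Only step 1 of WT uses large conditioning sets. One may replace its block search by a test of $c\perp X-P-c\mid P$ for every $P\subseteq X-c$ with $|P|\le d$. Proposition 1 still holds, since $P=\operatorname{Pa}(c)$ is among these sets. Every entry WT reads then has at most $d+2\ell$ conditioning variables, and the time grows by a factor $O(n^d)$. We have not optimized the exponent of $n$. For correct tables, the algorithm of Mokhtarian et al. uses far fewer tests.

2. All the guarantees concern the stated models of error. Faller and Janzing point out that logically related tests on one sample tend to err together, and a weak edge can spoil nearly every entry for its pair. We make no finite-sample claim and report no experiments.

## References

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research, 3*, 507–554.

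Dor, D., & Tarsi, M. (1992). *A simple algorithm to construct a consistent extension of a partially oriented graph* (Technical Report R-185). Cognitive Systems Laboratory, UCLA.

Faller, P. M., & Janzing, D. (2025). On different notions of redundancy in conditional-independence-based discovery of graphical models. arXiv:2502.08531.

Franquesa Monés, M., Zhang, J., & Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Harviainen, J., Parviainen, P., & Sharma, V. S. (2026). Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563.

Hyttinen, A., Eberhardt, F., & Järvisalo, M. (2014). Constraint-based causal discovery: Conflict resolution with answer set programming. In *Proceedings of the Thirtieth Conference on Uncertainty in AI*.

Lauritzen, S. L. (1996). *Graphical models.* Oxford University Press.

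Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications, 35*, 454–466.

Mokhtarian, E., Akbari, S., Ghassami, A., & Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. In *Proceedings of the KDD'21 Workshop on Causal Discovery*.

Nisan, N. (1991). CREW PRAMs and decision trees. *SIAM Journal on Computing, 20*, 999–1007.

Pearl, J. (1988). *Probabilistic reasoning in intelligent systems.* Morgan Kaufmann.

Shachter, R. D. (1998). Bayes-ball: The rational pastime. In *Proceedings of the Fourteenth Conference on Uncertainty in AI*.

Spirtes, P., & Glymour, C. (1991). An algorithm for fast recovery of sparse causal graphs. *Social Science Computer Review, 9*, 62–72.

Verma, T., & Pearl, J. (1988). Causal networks: Semantics and expressiveness. In *Proceedings of the Fourth Workshop on Uncertainty in AI*.

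Verma, T., & Pearl, J. (1990). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in AI* (pp. 220–227).
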